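\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\tO}{\widetilde O}
\newcommand{\by}{\mathbf y}
\newcommand{\Z}{\mathbb Z}

\begin{document}

\title{When Slow Change Saves Work: A Conditional Sharp Threshold for Streaming Top-$k$ Serial Episodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Streaming algorithms for episode discovery try to reuse the work done on earlier batches of events. We ask how much time this can save in the model of Patnaik, Ramakrishnan, Laxman and Chandramouli. Batches have at most $T$ events of $\sigma$ types, frequencies of $\ell$-node episodes change by at most $\Delta$ per batch, and at most $(1+\epsilon)k$ episodes in a batch reach the $k$th highest frequency minus $\varphi\Delta$. The cost of finding the exact top-$k$ over a window of $m$ batches changes abruptly at $m=3\varphi$. Fix $\ell,k,\epsilon$ and $\delta>0$. For $m\le(3-\delta)\varphi$, a randomized algorithm that stores the window takes amortized time $\tO(T+(T/\varphi\Delta)^\ell/\varphi)$ per batch. The same time suffices for persistent episodes at any window length $m\le T$, without storing the window. For unrestricted alphabets this bound is optimal up to $T^{o(1)}$. For $m\ge(3+\delta)\varphi$, no algorithm is polynomially faster than recounting every episode in every batch, in time $T\sigma^{\ell-1}$, even when $\Delta=1$. The lower bounds assume the randomized Strong Exponential Time Hypothesis. They hold for serial episodes with $\ell\ge4$ and $T^{\Omega(1)}\le\sigma\le T/(\varphi\Delta)$, once $\varphi$ and $\epsilon k$ exceed constants depending on $\ell$ and $\delta$.
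\end{abstract}

\section{Introduction}

Frequent episodes describe groups of events that recur in a given order, and are used to analyze spike trains, alarm logs and network traffic. When such data arrive continuously, the time spent on each batch decides whether a mining algorithm can keep up. The direct approach runs one automaton for every episode. For $\ell$-node episodes over $\sigma$ event types, it spends $O(T\sigma^{\ell-1})$ time on a batch of $T$ events.

Consecutive batches often have similar statistics, so much of this work appears redundant. Patnaik, Ramakrishnan, Laxman and Chandramouli \cite{PRLC} formalized this observation through two properties of a stream: a maximum rate of change $\Delta$ and a top-$k$ separation $(\varphi,\epsilon)$. Their incremental algorithm shortens candidate generation, but it still counts all frequent and border episodes in every batch. They also found exact top-$k$ mining over long windows to be expensive, and proposed $(v,k)$-persistent episodes as a cheaper substitute. This leaves two basic questions. Can slow change remove the need to recount? And is persistence inherently cheaper than exact top-$k$ mining?

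We show that the answers depend on how the number $m$ of batches in the window compares with $3\varphi$. Fix $\ell\ge2$, $k$, $\epsilon$ and $\delta>0$. If $m\le(3-\delta)\varphi$, the exact window top-$k$ can be maintained, with high probability and with the window stored, in amortized time
\begin{equation}\label{eq:easy}
\tO\left(T+\frac{T^\ell}{\varphi^{\ell+1}\Delta^\ell}\right)
\end{equation}
per batch. Persistent episodes can be maintained within this bound for long windows as well (Theorem~\ref{thm:alg}). For unrestricted alphabets the bound is essentially optimal (Theorem~\ref{thm:short}). If $m\ge(3+\delta)\varphi$, exact top-$k$ mining needs time $T^{1-o(1)}\sigma^{\ell-1}$ per batch, however much memory is available (Theorem~\ref{thm:long}). Both lower bounds are conditional on the randomized Strong Exponential Time Hypothesis (SETH). They concern serial episodes with $\ell\ge4$, alphabets with $T^{\Omega(1)}\le\sigma\le T/(\varphi\Delta)$, and sufficiently large $\varphi$ and $\epsilon k$. The experiments in \cite{PRLC} use $\ell=4$.

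The obstacle to such lower bounds is slow change itself. Each batch must pose a new hard problem, while all $\sigma^\ell$ frequencies stay almost where they were. Our main construction (Theorem~\ref{thm:enc}, which is unconditional) writes a search problem into the order of a fixed collection of blocks of events. Reordering the blocks changes no frequency at all, except those of episodes that spell a solution.

\section{Preliminaries}

We assume distinct time-stamps, so an event sequence is a word whose \emph{letters} are event types. An \emph{$\ell$-node episode} \cite{MTV} is a partial order on $\ell$ nodes labeled by letters. An \emph{occurrence} maps the nodes to distinct positions, respecting labels and order. The \emph{frequency} $f_w(\alpha)$ is the largest number of occurrences of $\alpha$ in $w$ that span pairwise disjoint intervals \cite{LSU}. At most one such interval crosses a given cut, so
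\begin{equation}\label{eq:add}
f_{ww'}(\alpha)-f_w(\alpha)-f_{w'}(\alpha)\in\{0,1\}.
\end{equation}
Throughout, $\ell$ is a constant and $\tO$ hides factors polylogarithmic in $T$.

A \emph{serial} episode is totally ordered, and we write it as a word $\alpha=\alpha_1\cdots\alpha_{|\alpha|}$. Extend this word periodically to all indices in $\Z$. Its \emph{automaton} has state set $\Z$. State $i$ \emph{waits for} $\alpha_i$: it moves to $i+1$ on reading that letter and otherwise stays put. Writing $i\cdot w$ for the state reached from $i$ on reading $w$, greedy matching gives
\begin{equation}\label{eq:auto}
f_w(\alpha)=\left\lfloor (1\cdot w-1)/|\alpha|\right\rfloor .
\end{equation}
The map $i\mapsto i\cdot w$ is nondecreasing. It commutes with adding $p(\alpha)$, the least period of the extended word. We say that $w$ \emph{synchronizes} $\alpha$ if all states $i\cdot w$ are congruent modulo $p(\alpha)$. Any word containing $w$ as a contiguous part then synchronizes $\alpha$ too.

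A tuple of vectors in $\{0,1\}^d$ is \emph{orthogonal} if no coordinate equals $1$ in all of them. The $q$-OV problem asks whether $q$ lists of at most $N$ vectors contain an orthogonal tuple with one vector from each list.

\begin{definition}[$q$-OV Hypothesis]
For every $\xi>0$ there is a $c$ such that no bounded-error randomized algorithm solves $q$-OV with $d\le(\log N)^c$ in time $O(N^{q-\xi})$.
\end{definition}

Randomized SETH implies this hypothesis for every $q\ge2$ \cite{Wil,VW}. We only use the case $q=\ell+1$.

\section{Problem Statement}

The stream consists of batches $B_1,B_2,\ldots$, each a word of length at most $T$ over $\sigma$ letters. Fix a class of $\ell$-node episodes: serial, parallel (unordered), or all of them. Let $f^s(\alpha)$ be the frequency of $\alpha$ in $B_s$, and let $f^s_k$ be the $k$th largest such frequency in the class. The \emph{top-$k$} episodes of $B_s$ are those with $f^s(\alpha)\ge f^s_k$. The window $W_s$ consists of the $m\le T$ batches ending with $B_s$, and the \emph{window frequency} of an episode is the sum of its frequencies in these batches. The next definition and both problems are from \cite{PRLC}.

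\begin{definition}[Rate of Change and Separation]\label{def:model}
A stream has \emph{maximum rate of change} $\Delta$ if $|f^{s+1}(\alpha)-f^s(\alpha)|\le\Delta$ for all $s$ and all $\alpha$ in the class. It has \emph{top-$k$ separation} $(\varphi,\epsilon)$ if, for every $s$, at most $(1+\epsilon)k$ episodes of the class satisfy $f^s(\alpha)\ge f^s_k-\varphi\Delta$.
\end{definition}

\begin{problem}[Window Top-$k$]\label{p:top}
After each batch, report the episodes whose window frequency is at least the $k$th largest window frequency.
\end{problem}

\begin{problem}[$(v,k)$-Persistent Episodes]\label{p:pers}
After each batch, report the episodes that are top-$k$ in at least $v$ batches of the window.
\end{problem}

We take $\Delta$ and $\varphi$ to be positive integers, and write $g=\varphi\Delta$ and $\kappa=\lfloor(1+\epsilon)k\rfloor$. An algorithm knows the parameters. On every stream satisfying Definition~\ref{def:model}, each of its reports must be correct with probability at least $2/3$. It has \emph{cost} $t$ if it processes the first $s$ batches in time $st+T^{O(1)}$, for all $s$. Thus cost is amortized, and polynomial start-up time is free. We charge for receiving a batch, so $t\ge T$.

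The baseline is \emph{recounting}. Each event concerns $O(\sigma^{\ell-1})$ episodes, so for $\sigma\le T$ running all the automata solves both problems at cost $O(T\sigma^{\ell-1})$.

\section{Method}

Call $D_s(\alpha)=f^s_k-f^s(\alpha)$ the \emph{deficit} of $\alpha$ in $B_s$. Since $f^s_k$ changes by at most $\Delta$ per batch \cite[Lemma 1]{PRLC}, a deficit changes by at most $2\Delta$. Separation says that at most $\kappa$ episodes have deficit at most $g$. We first ask when a window top-$k$ episode must be among them. For $1\le i\le m$ put
\[
u_i=\frac1m\sum_{j=1}^m|i-j|.
\]
This sequence is symmetric and convex, and
\begin{equation}\label{eq:u}
|u_{i+1}-u_i|\le1,\qquad u_i\le u_1=\frac{m-1}2,\qquad \frac1m\sum_{i=1}^m u_i=\frac{m^2-1}{3m}.
\end{equation}

\begin{lemma}\label{lem:depth}
A top-$k$ episode of a window has deficit at most $m\Delta/3$ in some batch of the window, and at most $(m-1)\Delta$ in all of them.
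\end{lemma}
\begin{proof}
Number the batches $1,\ldots,m$. Every top-$k$ episode of $B_i$ has window frequency at least $m(f^i_k-\Delta u_i)$. Hence a window top-$k$ episode $\beta$ satisfies
\[
\frac1m\sum_j f^j(\beta)\ge f^i_k-\Delta u_i\qquad\text{for every } i.
\]
Averaging over $i$ bounds its mean deficit by $m\Delta/3$. The left side is also at most $f^i(\beta)+\Delta u_i$, so $D_i(\beta)\le2\Delta u_i$.
\end{proof}

\subsection{Incremental Algorithm}

Episodes of small deficit can be recognized from rough estimates, and the estimates remain useful for about $\varphi$ batches. We may assume that the class has more than $\kappa$ episodes, since otherwise we count them all. Separation then forces $f^s_k>g$. Put
\[
\sigma_*=\min\{\sigma,T/g\},\qquad r=T/(\sigma_*g)\ge1 .
\]

\begin{lemma}[Scanning a Batch]\label{lem:scan}
Fix $\ell\ge2$ and $\eta\in(0,1]$. In time $\tO(T+\sigma_*^\ell\, r\min\{r,g\})$ and with $O(T+\kappa)$ words of memory, we can compute from $B_s$ a list of at most $\kappa$ episodes that, with probability at least $1-T^{-3}$, contains every $\alpha$ with $D_s(\alpha)\le(1-\eta/2)g$.
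\end{lemma}
\begin{proof}
Store the positions of each letter in a sorted array. The earliest-ending occurrence of an episode after a given position is found with $O(1)$ binary searches, by matching each linear extension greedily. So an interval containing $c$ copies of some letter of $\alpha$ can be counted exactly in time $O((c+1)\log T)$.

The episodes we need have frequency above $\eta g/2$. We therefore consider only letters that occur at least $\eta g/2$ times, and there are $O(\sigma_*)$ of these. Let $\alpha$ be an episode over such letters, whose rarest letter occurs $c$ times. We claim that $f^s(\alpha)$ can be estimated to within $\eta g/4$ in time $\tO(\min\{c,c^2/g^2\})$.

Exact counting gives the first bound. For the second, cut the batch into $c$ segments with one copy of the rarest letter each. Add empty segments to reach a power of two $c'\le2c$, and consider the complete binary tree over them. The value of a leaf is the frequency of $\alpha$ in its segment. The value of an internal node is the frequency in its interval minus the frequencies in the intervals of its children. All values are $0$ or $1$ by \eqref{eq:add}, and they sum to $f^s(\alpha)$.

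Allow each level an error of $e_0=\eta g/(4\log_2T+8)$. Height $j$ has $c'/2^j$ nodes, each computable in time $O(2^j\log T)$. If $c'/2^j\le e_0$, estimate their sum by zero. Otherwise sample $O((c'/2^je_0)^2\log T)$ of them. By Hoeffding's inequality this achieves error $e_0$, with failure probability any fixed inverse power of $T$. Summing over $j$ proves the claim.

Order the letters by decreasing count. The $j$th occurs at most $T/j$ times, and is the last in this order among the letters of $O(j^{\ell-1})$ episodes. Estimating all episodes thus takes time
\[
\sum_{j=1}^{O(\sigma_*)}j^{\ell-1}\,\tO\left(\min\left\{\frac Tj,\frac{T^2}{j^2g^2}\right\}\right)=\tO\left(\sigma_*^\ell\,r\min\{g,r\}\right).
\]
Keep the $\kappa$ largest estimates. Suppose all estimates are accurate and $D_s(\alpha)\le(1-\eta/2)g$. Any episode whose estimate is at least that of $\alpha$ has deficit at most $g$. There are at most $\kappa$ of these, so $\alpha$ is kept.
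\end{proof}

\noindent\textbf{Algorithm 1.} Let $h=\lceil\eta\varphi/4\rceil$. When $B_s$ arrives:
\begin{enumerate}
\item If $h$ divides $s-1$, compute a list $\mathcal L_s$ by Lemma~\ref{lem:scan}. Otherwise set $\mathcal L_s=\mathcal L_{s-1}$.
\item Count the episodes of $\mathcal L_s$ exactly in $B_s$, and keep these counts for $m$ batches.
\end{enumerate}

\begin{theorem}[Short Windows and Persistent Episodes]\label{thm:alg}
Fix $\ell\ge2$ and $\delta\in(0,1]$. Under Definition~\ref{def:model}, for any of the three classes, the following can be solved at cost
\[
\tO\left(\kappa T+\frac{\sigma_*^\ell\,r\min\{r,g\}}{\varphi}\right),
\]
with each report correct with probability at least $1-1/T$:
\begin{enumerate}
\item Problem~\ref{p:pers} for all $v\le m\le T$, with $O(T+\kappa m)$ words of memory;
\item Problem~\ref{p:top} for $m\le(1-\delta)\varphi$, with the same memory;
\item Problem~\ref{p:top} for $m\le(3-\delta)\varphi$, if the window is also stored.
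\end{enumerate}
\end{theorem}
\begin{proof}
Run Algorithm 1 with $\eta=\delta/3$. It has the stated cost. A report depends on at most $m$ scans, and we assume that these succeed. A list is used for at most $h-1$ further batches, during which deficits move by at most $2\Delta(h-1)\le\eta g/2$. Hence $\mathcal L_s$ contains every $\alpha$ with $D_s(\alpha)\le(1-\eta)g$. In particular we know the exact top-$k$ of each batch, which gives part 1.

In part 2, Lemma~\ref{lem:depth} places every window top-$k$ episode in all lists of the window, so its stored counts add up to its window frequency. For other episodes the stored counts can only underestimate. Ranking by these sums gives the answer.

In part 3, Lemma~\ref{lem:depth} places every window top-$k$ episode in some list of the window. There are at most $m/h+2=O(1)$ distinct such lists. Count each new list in the $m$ stored batches, and then in each arriving batch for as long as the list belongs to the window. This adds $\tO(\kappa T(1+m/h))=\tO(\kappa T)$ to the cost and gives the exact window frequencies of all candidates.
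\end{proof}

Since $\sigma_*^\ell r^2\le(T/g)^\ell$, the cost for constant $\kappa$ is at most \eqref{eq:easy} over any alphabet.

\subsection{Hiding a Search in a Batch}\label{sec:enc}

We now build the batches used in the lower bounds. From here on episodes are serial and $\ell\ge4$. Let $A_1,\ldots,A_\ell$ be disjoint nonempty sets of at most $n$ letters, where $n\ge2$. We call them \emph{parts} and read their indices modulo $\ell$. A \emph{target} is an episode $a_1\cdots a_\ell$ with $a_i\in A_i$. A \emph{bystander} is an episode over these letters that has at most $\ell$ nodes and is not a target or a rotation of one.

The automaton of a target will store one bit, according to whether its state is $1$ or $\ell$ modulo $\ell$. The first lemma erases the memory of every bystander while preserving this bit.

\begin{lemma}[Selective Synchronization]\label{lem:sync}
There are a word $Z$, in which each letter occurs $O(\log^{\ell-1}n)$ times, and an integer $\lambda\ge0$ such that $Z$ synchronizes every bystander, while every target satisfies $1\cdot Z=1+\lambda\ell$ and $\ell\cdot Z=\ell+\lambda\ell$.
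\end{lemma}
\begin{proof}
We first note that any single episode $\alpha$ can be synchronized. Take states $i<j<i+p(\alpha)$ and feed them $\alpha_i\alpha_{i+1}\cdots$. The lower state advances at every step, so their difference never increases. It cannot keep a positive value for $p(\alpha)$ steps, since that value would be a shorter period. So the two states merge, and repeating this merges all residues. By concatenation, some word $w_0$ over $2^{\ell-1}$ colors synchronizes all color episodes with at most $\ell$ nodes. Its length depends only on $\ell$.

Name the letters by distinct strings of $O(\log n)$ bits. Each choice of $\ell-1$ bit positions, repetitions allowed, colors the letters by their bits in those positions. Any set of at most $\ell$ letters gets distinct colors under some choice, because each added position can be chosen to split a remaining color class.

For a set $P$ of two part indices, call a letter \emph{free} if its part is not indexed by $P$. Define a word $\Omega_P$ as follows. For each coloring, write $w_0$ with every color replaced by a list of the free letters of that color. Then write a list of all free letters $\ell$ times. This word has two properties.
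\begin{enumerate}
\item[(a)] It synchronizes every episode of at most $\ell$ free letters. Indeed, under a coloring that distinguishes its letters, the episode behaves exactly like its color episode.
\item[(b)] If an episode of at most $\ell$ nodes has a letter that is not free, then $\Omega_P$ moves each state to the first state at or after it that waits for such a letter.
\end{enumerate}

A \emph{move} replaces $\{p,q\}$ by $\{p+1,q\}$, where $p+1\not\equiv q$. Any pair can be reached from any other. To see this, advance one index until the two are adjacent, shift the adjacent pair two moves at a time, and then advance its front index. So there is a closed walk $P_0,\ldots,P_z$ from $\{1,\ell\}$ that uses every move. Put $Z'=\Omega_{P_0}\cdots\Omega_{P_z}$ and $Z=Z'Z'$.

Consider a target and two states whose residues form $P_j$. By (b), $\Omega_{P_{j+1}}$ advances one of them by one step and fixes the other, so their residues then form $P_{j+1}$. Hence $Z'$ is an increasing bijection of $\{i\in\Z: i\equiv0\text{ or }1 \bmod \ell\}$ onto itself. It shifts this ordered set by some number $\lambda$ of places, which depends only on the walk. So $Z$ shifts it by $2\lambda$ places, that is, it adds $\lambda\ell$.

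For a bystander $\beta$ there are three cases.

Case (i): $\beta$ misses at least two parts. Let $P$ index two of them and apply (a).

Case (ii): $\beta$ misses exactly one part. As $2(\ell-1)>\ell$, some part supplies exactly one node of $\beta$. Let $P$ index that part and the missing one. By (b), $\Omega_P$ synchronizes $\beta$.

Case (iii): $\beta$ has one letter from each part. Since it is not a rotation of a target, for some $p$ its letter from $A_p$ is cyclically followed by its letter from $A_q$, with $q\not\equiv p+1$. After $\Omega_{\{p,q\}}$ every state waits for one of these two letters. After a further $\Omega_{\{p+1,q\}}$ every state waits for the second. These two words occur consecutively in $Z$.
\end{proof}

The next lemma lets all $\ell$ letters of a target act jointly on the stored bit. Suppose some letters are \emph{marked}. Let $[i]$ list $A_i$ in a fixed order, and let $[i]^+$ and $[i]^-$ list its marked and unmarked letters. Define
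\[
H=[1]^+\cdots[\ell-2]^+\;\;[1]\cdots[\ell-3]\;\;[\ell]^-\,[\ell-1]^+\,[\ell-2]\,[\ell]^+\,[\ell-1],\qquad G=HH .
\]
We say that $G$ \emph{fires} for a target if all letters of the target are marked.

\begin{lemma}[Conjunction]\label{lem:and}
If $G$ does not fire for a target, then $1\cdot G=\ell+1$ and $\ell\cdot G=2\ell$. If it fires, then $1\cdot G=\ell\cdot G=2\ell+1$.
\end{lemma}
\begin{proof}
Start $H$ in state $\ell$. Exactly one of $[\ell]^-$ and $[\ell]^+$ moves the state to $\ell+1$. It stays there, because for $\ell\ge4$ no letter of $A_1$ comes later. So $\ell\cdot H=\ell+1$.

Now start in state $1$. Just before $[\ell]^-$, the state is $\ell-1$ if $a_1,\ldots,a_{\ell-2}$ are all marked, and $\ell-2$ otherwise. Just before $[\ell]^+$, it is $\ell$ if $a_1,\ldots,a_{\ell-1}$ are all marked, and $\ell-1$ otherwise. So $1\cdot H$ equals $\ell+1$ if all letters are marked, and $\ell$ otherwise. Applying $H$ twice gives the lemma.
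\end{proof}

We need one more fact, to keep bystanders less frequent than targets.

\begin{lemma}\label{lem:pass}
Let $U$ list distinct letters, including those of $\alpha$. One copy of $U$ advances any state by at most $|\alpha|$. If $\alpha$ is not a rotation of a subsequence of $U$, then $U^c$ advances any state by at most $|\alpha|(c+1)/2$.
\end{lemma}
\begin{proof}
The word $U$ contains at most $|\alpha|$ letters of $\alpha$, which gives the first claim. In the second case there are at least two indices $i\in\{1,\ldots,|\alpha|\}$ for which $\alpha_{i+1}$ does not come strictly after $\alpha_i$ in $U$. Advancing more than $j|\alpha|$ steps therefore takes at least $2j+1$ copies of $U$.
\end{proof}

\begin{theorem}[Encoding]\label{thm:enc}
Let $\ell\ge4$ and $d,R\ge1$, and give each letter $a$ a vector $x_a\in\{0,1\}^d$. There are $L=O(d\log^{\ell-1}n)$ and an integer $F\in[R,RL]$ with the following property. For every $\by\in(\{0,1\}^d\cup\{\bot\})^R$ and every integer $e\ge0$ there is a word $w(\by,e)$ of length at most $nRL+\ell ne$, constructible in time near-linear in this bound, such that:
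\begin{enumerate}
\item A target $a_1\cdots a_\ell$ has frequency
\[
F+e+\#\{i:\ y_i\ne\bot\text{ and }(x_{a_1},\ldots,x_{a_\ell},y_i)\text{ is orthogonal}\}.
\]
Its other rotations have frequency one less.
\item The frequency of a bystander does not depend on $\by$, and changes by at most one when $e$ changes by one. If the bystander has $\ell$ nodes, its frequency is less than $F+e$.
\end{enumerate}
\end{theorem}
\begin{proof}
For each coordinate $j\le d$ and each $\pi\in\{0,1\}^\ell$, mark the letters $a\in A_i$ with $x_a[j]=\pi_i$, and let $G_{j,\pi}$ be the resulting word $G$. For every target exactly $d$ of these words fire, one for each $j$. For a set $J$ of pairs $(j,\pi)$ define the \emph{slot}
\[
S(J)=\big([1]\cdots[\ell-1]\,Z\big)\ \prod_{(j,\pi)\in J}\big(G_{j,\pi}Z\big)\ \big([\ell]\,Z\big)\ \prod_{(j,\pi)\notin J}\big(G_{j,\pi}Z\big).
\]
All slots consist of the same parenthesized blocks, in different orders. Let $J(y)=\{(j,1^\ell):y[j]=1\}$, and let $J(\bot)$ contain all pairs. Let $U=[1]\cdots[\ell]$, and obtain $U'$ from $U$ by reversing the order inside each part. Set
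\[
w(\by,e)=U^M\,(U')^M\,Z\,S(J(y_1))\cdots S(J(y_R))\,U^e .
\]
Here $M=2\Lambda+2$, where $\Lambda=O(Rd\log^{\ell-1}n)$ is the largest number of copies of a letter in $Z$ and the $R$ slots together. This number does not depend on $\by$. The bounds on length and construction time follow.

\emph{Targets.} Suppose a target enters $S(J)$ in state $1$, and $X$ of the words indexed by $J$ fire. We discount a fixed shift of $\lambda\ell$ for each $Z$ and of $\ell$ for each $G_{j,\pi}$. By Lemmas~\ref{lem:sync} and~\ref{lem:and}, $Z$ and the non-firing words then have no effect, and a firing word sends both $1$ and $\ell$ to $\ell+1$.

The first block leads to state $\ell$. If $X\ge1$, the first product leads to $1+X\ell$, the word $[\ell]$ does nothing, and the second product leads to $1+d\ell$. If $X=0$, then $[\ell]$ moves the state to $1+\ell$, and the second product leads to $1+(d+1)\ell$. So a slot advances the state by a fixed positive multiple of $\ell$, plus $\ell$ exactly when $X=0$. For $J(y)$ this is the orthogonality condition, and for $J(\bot)$ it never happens.

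Each copy of $U$ or $U'$ sends all of the states $1,\ldots,\ell$ to $\ell+1$. The rotations of the target are described by the same automaton started in states $2,\ldots,\ell$, so they end in the same state as the target. Part 1 now follows from \eqref{eq:auto}, with $F\ge2M+R$. Also $F\le2M+\Lambda$, since no letter occurs more often than this when $e=0$. So $F\le RL$ for a suitable $L$.

\emph{Bystanders.} Every block is preceded by $Z$. So a bystander $\beta$ enters every block in the same residue modulo $p(\beta)$, and its advance through a block does not depend on where the block stands. Its final state is therefore independent of $\by$. The dependence on $e$ follows from Lemma~\ref{lem:pass}.

Finally let $|\beta|=\ell$. If $\beta$ is a rotation of a subsequence of $U$, its letters are distinct, and two of them share a part because $\beta$ is a bystander. These two and any third letter of $\beta$ have opposite cyclic orders in $U$ and $U'$. So the second claim of Lemma~\ref{lem:pass} always applies to at least one of $U$ and $U'$. The frequency of $\beta$ is thus at most $M+(M+1)/2+\Lambda+e<2M+e\le F+e$.
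\end{proof}

\section{Results}

In this section we derive the lower bounds and compare them with Theorem~\ref{thm:alg}. They place no restriction on memory. We work in the following \emph{standard setting}. Episodes are serial, and $\ell\ge4$, $k$ and $\epsilon$ are constants. The parameters $\sigma,\Delta,\varphi,m$ are polynomial-time computable integer functions of $T$, with
\[
T^{\Omega(1)}\le\sigma\le T/g,\qquad m\le T .
\]
Our streams will obey the bound $\Delta$ for all serial episodes with \emph{at most} $\ell$ nodes, and hence on the whole lattice that a level-wise algorithm maintains.

\subsection{Test Streams}

Let $d$ be polylogarithmic in $T$, and let $L\ge\ell$ be a polylogarithmic value for which Theorem~\ref{thm:enc} holds whenever $n\le T$. Choose
\[
n=\lfloor\sigma/(50L)\rfloor,\qquad R=10\lceil T/\sigma\rceil,\qquad\text{so that}\quad F\ge R\ge10g .
\]
Each batch will be a word $w(\by,e)$ with $e\le2g$, followed by a constant number of runs over private letters. The runs are of two kinds.

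There are $k-1$ \emph{leaders}, each a run of $3F\ell$ copies of one letter. Their episodes have frequency $3F$ and will always take the first $k-1$ places.

A \emph{marker} is an episode $\mu$ of $\ell$ distinct private letters. We give it \emph{height} $c\in[0,F+4g]$ by appending $\mu^c$. Then $\mu$ has frequency $c$, and its other rotations have frequency $\max\{c-1,0\}$. By Lemma~\ref{lem:pass}, every other $\ell$-node episode over its letters has frequency at most $(c+1)/2<F$, and changing $c$ by one changes any frequency by at most one.

An episode that mixes letters from two runs, or from a run and $w(\by,e)$, has frequency at most one. For large $T$, a batch uses at most $\sigma$ letters and has length at most $2nRL+O(RL)\le T$.

\begin{definition}[Test of Rate $\rho$]
A test turns the parts $A_1,\ldots,A_\ell$ and a list $Y$ of vectors into a stream of $O(|Y|/\rho+T)$ batches, each built in time $\tO(T)$. It names some batches as \emph{checkpoints} and one episode as the \emph{reference}. Whenever at most one tuple of $A_1\times\cdots\times A_\ell\times Y$ is orthogonal, two conditions must hold. The stream satisfies Definition~\ref{def:model}, and the reference belongs to the correct report at all checkpoints if and only if no tuple is orthogonal.
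\end{definition}

\begin{lemma}\label{lem:red}
Suppose a problem has a test of rate $\rho=O(T)$ for every polylogarithmic $d$. Under the $(\ell+1)$-OV hypothesis, it has no algorithm of cost $O(T^{-\xi}\sigma^\ell\rho)$ for any $\xi>0$.
\end{lemma}
\begin{proof}
Suppose an algorithm has such a cost $t$, with start-up time $O(T^C)$, where $C\ge2$. Given an $(\ell+1)$-OV instance of size $N$, put $T=\lceil N^{1/C}\rceil$.

We first isolate a solution, in the manner of \cite{VV}. For each list in turn, choose $j$ uniformly from $\{1,\ldots,\lceil\log_2N\rceil+1\}$ and keep each entry with probability $2^{-j}$. Suppose $a\ge1$ entries of the list belong to solutions that have survived so far. If $2a\le2^j<4a$, exactly one of them is kept with probability at least $1/8$. So a solvable instance is left with exactly one solution with probability $\Omega(\log^{-\ell-1}N)$. We repeat the whole procedure polylogarithmically many times.

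Split each of the first $\ell$ lists into at most $\lceil N/n\rceil$ groups of size at most $n$, and let $Y$ be the last list. For each choice of $\ell$ groups, run the algorithm $O(\log N)$ times on the test stream, stopping any run that exceeds its time bound. Answer yes if, at some checkpoint, most runs omit the reference. With high probability this answers no when there is no solution, and yes when isolation has succeeded.

Since $t\ge T$ and $\rho=O(T)$, each run takes time $\tO(Nt/\rho)$, including construction and start-up. The total is
\[
\tO\big((N/n)^\ell\,Nt/\rho\big)=\tO(N^{\ell+1}T^{-\xi})=O(N^{\ell+1-\xi/(2C)}).
\]
The exponent does not depend on which power of $\log N$ bounds $d$. This contradicts the hypothesis.
\end{proof}

\subsection{Long Windows}

Example 1 of \cite{PRLC} shows that an episode can lead a window without leading any batch. Once $m$ exceeds $3\varphi$, we can put all targets in this position at the same time, while respecting separation.

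\begin{theorem}[Recounting is Optimal]\label{thm:long}
Fix $\delta\in(0,1]$. In the standard setting, let $m\ge(3+\delta)\varphi$, $\varphi\ge100/\delta$ and $\epsilon k\ge200\ell/\delta$. Under the $(\ell+1)$-OV hypothesis, Problem~\ref{p:top} has no algorithm of cost $O(T^{1-\xi}\sigma^{\ell-1})$ for any $\xi>0$. This includes the case $\Delta=1$.
\end{theorem}
\begin{proof}
We construct a test of rate $\Theta(T/\sigma)$. Put $\omega=(3+\delta)g/m$ and $b=\lfloor\delta m/100\rfloor$. The assumptions give
\[
\omega\le\Delta,\qquad b\ge3,\qquad m/b\le200/\delta,\qquad \omega b\le0.04\,\delta g,\qquad 1\le0.01\,\delta g .
\]
The stream consists of periods of $m$ batches, with a checkpoint at the end of each. Batches carry the indices $i=1,\ldots,m$ in odd periods and $i=m,\ldots,1$ in even periods. So the indices of consecutive batches differ by at most one. A batch of index $i$ contains the leaders and the following:
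\begin{itemize}
\item the word $w(\by,e_i)$, where $e_i=\lfloor\omega\min\{u_i,u_b\}\rfloor$;
\item a reference marker of height $F+e_i$, increased by one when $i=1$;
\item for each positive multiple $j\le m$ of $b$, a \emph{decoy} marker of height
\[
c_{j,i}=F+\big\lfloor\omega(u_j-|i-j|)+(1+\delta/6)g\big\rfloor .
\]
\end{itemize}
As $\omega m\le4g$, we have $e_i\le2g$, and all heights lie in $[0,F+4g]$.

Each period takes the next $R\lfloor(b-1)/2\rfloor$ entries of $Y$, or all that remain. It places each of them in one slot of each of two different batches with index less than $b$. All other slots hold $\bot$. The rate is therefore $\Theta(R)$. Assume now that at most one tuple is orthogonal.

\emph{Rate of change.} By \eqref{eq:u}, $e_i$ and $c_{j,i}$ change by at most $\lceil\omega\rceil\le\Delta$ between consecutive batches. The solution, its rotations and the reference may gain one extra occurrence, but only at indices below $b$. Since $e_1=\cdots=e_b$, such a gain never adds to a change in $e_i$. Theorem~\ref{thm:enc} and the facts about runs cover all other episodes.

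\emph{Separation.} For each $i$ there is a decoy with $|i-j|\le b$. It satisfies $u_j-|i-j|\ge u_i-2b$, and so
\[
c_{j,i}\ge F+e_i+g+(1/6-0.08)\delta g-1>F+e_i+1+g .
\]
The $k$th largest frequency is at least $c_{j,i}$. Apart from the leaders and the rotations of decoys, every $\ell$-node episode has frequency at most $F+e_i+1$, and hence deficit greater than $g$. There are at most $k-1+\ell m/b\le(1+\epsilon)k$ exceptions.

\emph{Checkpoints.} At a checkpoint the window is one period. The mean of $|i-j|$ over the period is $u_j$, so each decoy has mean height at most $F+(1+\delta/6)g$. On the other hand $\min\{u_i,u_b\}\ge u_i-b$, so \eqref{eq:u} gives
\[
\frac1m\sum_i e_i\ \ge\ (1+\delta/3)(1-m^{-2})\,g-\omega b-1\ >\ (1+\delta/4)\,g .
\]
Let $V=\sum_i(F+e_i)$. Every decoy has window frequency below $V$, and the reference has $V+1$. If the period contains the entry of $Y$ from the orthogonal tuple, the corresponding target has window frequency $V+2$, and the reference is not in the top-$k$. Otherwise every episode other than the leaders and the reference has window frequency at most $V$, and the reference is in the top-$k$. Lemma~\ref{lem:red} completes the proof.
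\end{proof}

\subsection{Short Windows and Persistent Episodes}

In these cases a solution must climb across the separation gap before it affects a report. The climb needs about $g$ slots and $\varphi$ batches, which accounts for the smaller bound.

\begin{theorem}\label{thm:short}
In the standard setting, let $\epsilon k\ge\ell$. Consider Problem~\ref{p:top} with $m\le3\varphi$, or Problem~\ref{p:pers} with $v=m$. Under the $(\ell+1)$-OV hypothesis, neither has an algorithm of cost $O\big(T^{-\xi}(T+\sigma^\ell r/\varphi)\big)$ for any $\xi>0$, where $r=T/(\sigma g)$.
\end{theorem}
\begin{proof}
Every batch consists of $w(\by,0)$, the leaders, and a reference marker of height $F+g+1$. Unused slots hold $\bot$. After $m$ batches with no slot in use, the stream proceeds in periods of $9\varphi$ batches. Each period takes the next $\lfloor R/(3g)\rfloor=\Theta(r)$ entries of $Y$. The number of slots holding each entry rises by $\Delta$ per batch to $3g$, stays there for $3\varphi$ batches, and falls back to zero at the same speed. The checkpoint is the last batch of the plateau.

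Assume at most one tuple is orthogonal. By Theorem~\ref{thm:enc}, only its target and the rotations of that target ever change frequency, and they do so by at most $\Delta$ per batch. The $k$th largest frequency is at least $F+g+1$. Only the leaders, the reference, the rotations of the reference and the rotations of the solution can exceed $F$. To avoid counting rotations of the reference, we realize it here as a run of $\ell(F+g+1)$ copies of one private letter, which is allowed because its height never changes. Then at most $k+\ell$ episodes have deficit at most $g$, so separation holds.

If no tuple is orthogonal, the reference is top-$k$ in every batch and every window. Otherwise the solution has frequency $F+3g>F+g+1$ throughout one plateau. At that checkpoint the reference is not $(m,k)$-persistent, and for $m\le3\varphi$ it is not in the window top-$k$ either. This is a test of rate $\Theta(r/\varphi)$. Lemma~\ref{lem:red} and the bound $t\ge T$ give the theorem.
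\end{proof}

\subsection{Comparison of Bounds}

Theorems~\ref{thm:alg} and~\ref{thm:short} differ by the factor $\min\{r,g\}$. They match up to $T^{o(1)}$ when $g=T^{o(1)}$. They also match when $\sigma=\lfloor T/g\rfloor$, and hence for all larger alphabets. Table~\ref{tab:cost} lists the costs at this alphabet size.

\begin{table}[ht]
\centering
\caption{Optimal cost, up to $T^{o(1)}$ and under SETH, for serial episodes with $\ell\ge4$, $\sigma=\lfloor T/(\varphi\Delta)\rfloor\ge T^{\Omega(1)}$, and sufficiently large $\varphi$ and $\epsilon k$.}
\label{tab:cost}
\begin{tabular}{|l|c|}
\hline
Task & Time per batch\\ \hline
Window top-$k$, $m\le(3-\delta)\varphi$ & $T+\sigma^\ell/\varphi$\\
Window top-$k$, $m\ge(3+\delta)\varphi$ & $\sigma^\ell\varphi\Delta$\\
$(m,k)$-persistent episodes, any $m\le T$ & $T+\sigma^\ell/\varphi$\\ \hline
\end{tabular}
\end{table}

\begin{example}
Let $\ell=4$, $\Delta=1$, $\varphi\approx T^{3/5}$ and $\sigma\approx T^{2/5}$, with $\epsilon k$ a large constant. A window of $2.9\varphi$ batches can be mined exactly at cost $\tO(T)$. Under SETH, a window of $3.1\varphi$ batches costs $T^{11/5-o(1)}$. The persistent episodes of the longer window still cost only $\tO(T)$.
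\end{example}

In \cite{PRLC}, $\Delta$ is estimated from the episodes already being tracked. The encoding shows that measuring it exactly is as hard as recounting.

\begin{corollary}[Detecting Change]
Let $\ell\ge4$, and let $\sigma$ be polynomial-time computable with $T^{\Omega(1)}\le\sigma\le T$. Under the $(\ell+1)$-OV hypothesis, no algorithm decides in time $O(T^{1-\xi}\sigma^{\ell-1})$, for any $\xi>0$, whether two batches give equal frequencies to all $\ell$-node serial episodes. This holds even if at most $\ell$ frequencies differ, each by one.
\end{corollary}
\begin{proof}
Follow the proof of Lemma~\ref{lem:red}, taking the entries of $Y$ in groups $\by$ of size $R$ and comparing $w(\by,0)$ with $w(\bot^R,0)$. By Theorem~\ref{thm:enc}, the frequencies differ exactly at the rotations of a solution.
\end{proof}

\begin{remark}
For itemsets this task takes near-linear time. The supports of the $\ell$-itemsets are the coefficients of a polynomial, namely the sum over transactions of the $\ell$th elementary symmetric polynomial in their items. It suffices to compare two such polynomials at a random point of a large prime field.
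\end{remark}

\section{Related work}

Mannila, Toivonen and Verkamo \cite{MTV} introduced frequent episodes. The non-overlapped frequency and its counting automata are due to Laxman, Sastry and Unnikrishnan \cite{LSU}. The closest work to ours is \cite{PRLC}, which supplies the model and both problems. It proves that window top-$k$ episodes have deficit at most $2(m-1)\Delta$, a bound that Lemma~\ref{lem:depth} sharpens. It also bounds the error of using persistent episodes in place of the top-$k$, but it gives no lower bounds on running time.

Later streaming work includes counters for given time-constrained serial episodes \cite{ONCE} and sketches of subsequence statistics \cite{LO}. Liberty, Mitzenmacher, Thaler and Ullman \cite{LMTU} proved space lower bounds for itemset sketches. Known hardness results for episodes let the pattern grow. Testing whether a general episode occurs is NP-complete \cite{TC}, and Bille et al.\ \cite{BGMSW} showed that finding the shortest occurrence of one long serial episode needs essentially quadratic time under SETH. Our episodes have constant size, and each is easy to count alone. We know of no earlier lower bound matching the cost of counting all of them.

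Several of our tools are standard. Sampling for frequent patterns goes back to Toivonen \cite{Toi}, and the estimator in Lemma~\ref{lem:scan} is a multilevel Monte Carlo scheme \cite{Gil}. Postponing the inspection of values that move at bounded speed is the idea behind Kahan's model of data in motion \cite{Kah}. Reductions from SETH to dynamic problems with polynomial preprocessing follow Abboud and Vassilevska Williams \cite{AV}. Synchronizing words are classical \cite{Vol}, and computing with order-preserving maps of a cycle is related to cylindrical branching programs \cite{HMV}. The new ingredients here are selective synchronization, the conjunction word, and their combination into batches whose frequencies do not depend on the search they encode.

\section{Conclusions}

We have studied how much time slow change and separation can save in streaming episode discovery. For windows shorter than $3\varphi$ batches by a constant factor, and for persistent episodes, an occasional approximate scan is enough to produce exact answers. For longer windows, under SETH and in the setting of Theorem~\ref{thm:long}, exact top-$k$ mining costs as much as recounting everything. The saving offered by persistent episodes is therefore a property of the problem, and no better algorithm for the window top-$k$ can remove it.

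Some cases remain open. Our lower bounds do not cover $\ell\le3$, episodes that are not serial, or small values of $\epsilon k$. They also do not apply if the bound $\Delta$ is imposed on episodes with more than $\ell$ nodes. Finally, for short windows over small alphabets, the upper and lower bounds differ by the factor $\min\{r,g\}$.

\begin{thebibliography}{99}
\bibitem{AV} A. Abboud and V. Vassilevska Williams. Popular conjectures imply strong lower bounds for dynamic problems. In \emph{FOCS}, 2014.
\bibitem{BGMSW} P. Bille, I. L. G{\o}rtz, S. Mozes, T. A. Steiner and O. Weimann. The fine-grained complexity of episode matching. In \emph{CPM}, 2022.
\bibitem{Gil} M. B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56(3), 2008.
\bibitem{HMV} K. A. Hansen, P. B. Miltersen and V. Vinay. Circuits on cylinders. \emph{Computational Complexity}, 15(1), 2006.
\bibitem{Kah} S. Kahan. A model for data in motion. In \emph{STOC}, 1991.
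\bibitem{LSU} S. Laxman, P. S. Sastry and K. P. Unnikrishnan. A fast algorithm for finding frequent episodes in event streams. In \emph{KDD}, 2007.
\bibitem{ONCE} H. Li, S. Peng, J. Li, J. Li, J. Cui and J. Ma. ONCE and ONCE+: Counting the frequency of time-constrained serial episodes in a streaming sequence. arXiv:1801.09639, 2018.
\bibitem{LMTU} E. Liberty, M. Mitzenmacher, J. Thaler and J. Ullman. Space lower bounds for itemset frequency sketches. In \emph{PODS}, 2016.
\bibitem{LO} T. Lyons and H. Oberhauser. Sketching the order of events. arXiv:1708.09708, 2017.
\bibitem{MTV} H. Mannila, H. Toivonen and A. I. Verkamo. Discovery of frequent episodes in event sequences. \emph{Data Mining and Knowledge Discovery}, 1(3), 1997.
\bibitem{PRLC} D. Patnaik, N. Ramakrishnan, S. Laxman and B. Chandramouli. Streaming algorithms for pattern discovery over dynamically changing event sequences. arXiv:1205.4477, 2012.
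\bibitem{TC} N. Tatti and B. Cule. Mining closed episodes with simultaneous events. In \emph{KDD}, 2011.
\bibitem{Toi} H. Toivonen. Sampling large databases for association rules. In \emph{VLDB}, 1996.
\bibitem{VV} L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science}, 47, 1986.
\bibitem{VW} V. Vassilevska Williams. On some fine-grained questions in algorithms and complexity. In \emph{Proceedings of the ICM}, 2018.
\bibitem{Vol} M. V. Volkov. Synchronizing automata and the \v{C}ern\'y conjecture. In \emph{LATA}, 2008.
\bibitem{Wil} R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoretical Computer Science}, 348, 2005.
\end{thebibliography}

\end{document}
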